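\documentclass{scrarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[british]{babel}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\hatL}{\hat{\mathfrak L}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exact relaxation asymptotics for refreshed self-repellent random walks and Event Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

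\begin{document}
\maketitle

\begin{abstract}
We consider the self-repellent random walk on $\Z_n$ together with its local time, when the position is resampled uniformly at rate $\gamma$. Eberle and Lörler showed that the $L^2$-relaxation time lies between the orders $n^{3/2}$ and $\gamma n^3+n/\gamma$. We prove that it equals $(1+o(1))\,\gamma n^3/(4\pi^2)$ whenever $\gamma n^{3/2}\to\infty$. In fact, the whole transition semigroup is approximated in operator norm by that of a stochastic heat equation, and this happens if and only if $\gamma n^{3/2}\to\infty$. For all $\gamma\ge0$, the relaxation time has order $n^{3/2}+\gamma n^3$. This determines how the cost of Event Chain Monte Carlo for the harmonic chain depends on the refreshment rate.
\end{abstract}

\section{Introduction}

This paper determines how the relaxation time of a self-repellent random walk and its local time depends on the rate at which the walker is refreshed. Eberle and Lörler \cite{EL} recognised the process as a second-order lift of a discrete stochastic heat equation, and used this to bound its relaxation time. We show that above a critical refreshment rate of order $n^{-3/2}$, the heat equation describes the entire transition semigroup. This gives the relaxation time with its leading constant. The main tool is a compactness theorem for functions that vary slowly along trajectories. We prove it by comparing a Ray--Knight estimate, valid for every initial profile, with its time reversal.

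\subsection{Self-repellent random walks with refreshment}

A state consists of a profile $\ell\in\R^n$ and a position $i\in\Z_n$. The coordinate $\ell_i$ grows at unit speed, and the walker jumps to $j=i\pm1$ at rate $(\ell_i-\ell_j)_+$. This is a version of the `true' self-avoiding walk \cite{APP,TV}. Subtracting the mean from $\ell$ gives a Markov process on $\mathcal S\times\Z_n$, where $\mathcal S=\{\ell:\sum_i\ell_i=0\}$. If functions on $\mathcal S$ are extended to $\R^n$ so as to be invariant under adding constants to $\ell$, its generator reads
\[
 \hatL f(\ell,i)=\partial_{\ell_i}f(\ell,i)+\sum_{j=i\pm1}(\ell_i-\ell_j)_+\bigl(f(\ell,j)-f(\ell,i)\bigr).
\]
By \cite[Lemma 1]{EL}, the process preserves $\hat\mu=\mu\otimes\mathrm{Unif}(\Z_n)$, where $\mu$ is the Gaussian measure on $\mathcal S$ with density proportional to $e^{-U}$, and $U(\ell)=\frac12\sum_i(\ell_{i+1}-\ell_i)^2$.

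Let $Q$ be a doubly stochastic matrix acting on the position, and let $\gamma\ge0$. We write $(\hat P^{(\gamma)}_t)$ for the semigroup on $L^2(\hat\mu)$ generated by
\[
 \hatL^{(\gamma)}=\hatL+\gamma(Q-I).
\]
The main example is uniform refreshment, $Q=\Pi$, where $\Pi f(\ell)=n^{-1}\sum_if(\ell,i)$. With $\norm{\cdot}_0$ denoting the operator norm on the space $L^2_0(\hat\mu)$ of centred functions, the relaxation time is
\[
 t_\rel(\hat P^{(\gamma)})=\inf\bigl\{t\ge0:\norm{\hat P^{(\gamma)}_t}_0\le e^{-1}\bigr\}.
\]

\subsection{The stochastic heat equation as an overdamped limit}

Let $\Delta_n$ be the Laplacian of $\Z_n$ and $W$ a Brownian motion on $\mathcal S$. The discrete stochastic heat equation
\[
 \diff\Phi(t)=\frac1{2n}\Delta_n\Phi(t)\diff t+\frac1{\sqrt n}\diff W(t)
\]
is reversible with respect to $\mu$. We denote its semigroup by $(P_t)$ and its generator by $\mathfrak L$. The lift property \cite[Theorem 3]{EL}, in the sense of \cite{ELlifts}, says that
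\[
 \langle\hatL f,g\rangle=0\qquad\text{and}\qquad\langle\hatL f,\hatL g\rangle=-2\langle f,\mathfrak Lg\rangle
\]
for test functions $f,g$ of the profile alone. For $Q=\Pi$, fixed $n$ and $\gamma\to\infty$, a second-order expansion therefore suggests that the profile evolves with generator $2\mathfrak L/\gamma$. See \cite{BLW,LiLu} for the relation between lifts and such overdamped limits.

We are interested in $n\to\infty$, with $\gamma$ allowed to tend to zero. The expansion is then not justified by its remainder $\hatL^*\hatL g$, whose norm can exceed that of $\mathfrak Lg$ by a factor of order $\sqrt n$. The same factor produces the term $n/\gamma$ in \eqref{eq:known} below.

\subsection{Asymptotics of relaxation times}

For $Q=\Pi$, Theorems 4 and 6 of \cite{EL} give
\begin{equation}\label{eq:known}
 c\,n^{3/2}\ \le\ t_\rel(\hat P^{(\gamma)})\ \le\ C\bigl(\gamma n^3+n/\gamma\bigr).
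\end{equation}
The upper bound comes from the flow Poincaré inequality of \cite{EGHLM}. It is never better than $n^2$, and it diverges as $\gamma\to0$. Our main result is the following.

\begin{theorem}[Exact asymptotics]\label{thm:main}
Let $Q=\Pi$ and $\gamma=\gamma_n>0$. Then
\begin{equation}\label{eq:main}
 \lim_{n\to\infty}\norm[\big]{\hat P^{(\gamma)}_{s\gamma n^3}-P_{2sn^3}\Pi}_{L^2(\hat\mu)\to L^2(\hat\mu)}=0\qquad\text{for every }s>0
\end{equation}
if and only if $\gamma n^{3/2}\to\infty$. In this case, with $t_n=\gamma n^3/(4\pi^2)$,
\[
 \norm{\hat P^{(\gamma)}_{st_n}}_0\to e^{-s}\quad\text{for every }s>0,\qquad\text{and}\qquad
 t_\rel(\hat P^{(\gamma)})=(1+o(1))\,\frac{\gamma n^3}{4\pi^2}.
\]
Moreover, for $\varepsilon\in(0,1)$ and large $n$, the estimate $\norm{\hat P^{(\gamma)}_t}_0\le e^{-\nu(t-T)}$, $t\ge0$, holds with $\nu=(1-\varepsilon)/t_n$ and $T=\varepsilon t_n$. With $\nu=(1+\varepsilon)/t_n$, it fails for every $T$.
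\end{theorem}

At the rate $\gamma=a/n$ used in \cite{EL}, the relaxation time is thus asymptotic to $an^2/(4\pi^2)$, and it keeps decreasing in proportion to $\gamma$ as long as $\gamma\gg n^{-3/2}$. The next theorem covers the remaining rates. It is also an ingredient in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[All refreshment rates]\label{thm:order}
There are universal constants $C$ and $n_0$ such that for all $n\ge n_0$, all $\gamma\ge0$ and every doubly stochastic $Q$,
\[
 t_\rel(\hat P^{(\gamma)})\le C\bigl(n^{3/2}+\gamma n^3\bigr).
\]
If $Q=\Pi$, then also $t_\rel(\hat P^{(\gamma)})\ge(1-e^{-1})\max\{n^{3/2}/(2\pi),\,\gamma n^3/(4\pi^2)\}$.
\end{theorem}

Theorem~\ref{thm:order} is proved in Section~\ref{sec:order}, and Theorem~\ref{thm:main} in Section~\ref{sec:limit}.

\begin{remark}
For $\gamma=0$, the order is $n^{3/2}$, rather than the order $n^2$ recorded as a conjecture in \cite[Remark 5]{EL}. The exponent $3/2$ agrees with the autocorrelation times measured in \cite{LKM,Krauth,GRF}, and with the scaling of the true self-repelling motion \cite{TW}. When $Q$ is the simple random walk, the best bound in \cite[Theorem 7]{EL} is $O(n^{5/2})$. Theorem~\ref{thm:order} gives $O(n^{3/2})$ for $\gamma=O(n^{-3/2})$.

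Our proofs use compactness. They give neither a rate in \eqref{eq:main} nor numerical values for $C$ and $n_0$. We also do not determine the leading constant of the relaxation time when $\gamma n^{3/2}$ stays bounded.
\end{remark}

\section{Application to Event Chain Monte Carlo}

For $Q=\Pi$, the process is the Event Chain Monte Carlo (ECMC) algorithm \cite{BKW} for a ring of $n$ harmonic oscillators, the walker being the active particle \cite{Maggs,EL}. An event is a jump or a refreshment, and takes a bounded number of operations. Let $\mathrm{Cost}(n,\gamma)$ be the expected number of events of the stationary process during one relaxation time.

\begin{corollary}
Uniformly in $\gamma\ge0$ and $n\ge n_0$, the cost has order $(1+\gamma)(n^{3/2}+\gamma n^3)$. If $\gamma\to0$ and $\gamma n^{3/2}\to\infty$, then
\[
 \mathrm{Cost}(n,\gamma)=(1+o(1))\sqrt{\frac2\pi}\;\frac{\gamma n^3}{4\pi^2}.
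\]
\end{corollary}

\begin{proof}
Under $\mu$, the increment $\ell_1-\ell_0$ is centred normal with variance $1-1/n$. Hence events occur at mean rate $\gamma+\sqrt{2(1-1/n)/\pi}$. Multiply by the relaxation time.
\end{proof}

The optimal order $n^{3/2}$ is therefore attained exactly when the mean chain length $1/\gamma$ is at least of order $n^{3/2}$. In the cost model of \cite[Section 2]{EL}, randomised Hamiltonian Monte Carlo needs $\Omega(n^{9/4})$ operations. The cost of ECMC is $o(n^{9/4})$ precisely when $\gamma=o(n^{-3/4})$.

\section{Convergence to equilibrium}\label{sec:order}

We pass to macroscopic units. Sites are $x\in n^{-1}\Z/\Z$, heights are $h_x=n^{-1/2}\ell_{nx}$, and time is measured in units of $n^{3/2}$. The generators become
\[
 G=n^{3/2}\hatL,\qquad G_\theta=G+\theta(Q-I),\qquad\text{where }\theta=\gamma n^{3/2}.
\]
Unless stated otherwise, $Z_t=(h(t),X_t)$ is the process without refreshment, and the mean is not subtracted from $h(t)$. Its law is $\PP_z$ when started at $z$, and $\PP$ when started from $\hat\mu$. The measure $\diff x$ gives mass $1/n$ to each site. We call the increase of $h_x$ the local time at $x$. Elapsed time is the $\diff x$-integral of the local time, so $\bar h=\int h_x\diff x$ grows at unit speed. We write $\osc_Wh=\max_Wh-\min_Wh$, and omit $W$ if it is the whole circle.

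Points and lengths are rounded to multiples of $1/n$. Terms $o(1)$ refer to $n\to\infty$ with the other parameters fixed, and are uniform in the initial state. Functions may be complex-valued.

Let $e_{2j-1}(x)=\sqrt2\cos(2\pi jx)$ and $e_{2j}(x)=\sqrt2\sin(2\pi jx)$. Put $\kappa_k=2\pi\lceil k/2\rceil$ and $\kappa_{k,n}=2n\sin(\kappa_k/(2n))$. Under $\mu$, the coordinates
\[
 y_k=\kappa_{k,n}\int e_k(x)h_x\diff x,\qquad 1\le k\le n-1,
\]
are independent standard normal variables, provided the factor $\sqrt2$ in $e_{n-1}$ is dropped for even $n$. For smooth $g=g(y)$ with bounded derivatives,
\begin{equation}\label{eq:Gg}
 Gg=-G^*g=\sum_k\kappa_{k,n}\,e_k(x)\,\partial_kg(y).
\end{equation}

\subsection{Ray--Knight estimates for arbitrary profiles}

We use the decomposition into edge processes of Tóth \cite{Toth} and Tóth and Vető \cite{TV}. What we need in addition is uniformity over all initial profiles, however rough. General initial profiles for the continuum process are studied in \cite{Mareche}.

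For the moment, return to the original units and consider the walk on a finite interval of $\Z$. Fix a root $o$, and stop when the local time at $o$ first exceeds a given number. This time is finite, since a site with infinite local time forces infinite local time at its neighbours. Let $\ell$ and $\ell'$ be the initial and final profiles.

For an edge $(i,j)$ with $i$ closer to $o$, let $\eta(s)$ be the height at $j$ minus the height at $i$, observed when the walker is at $i$ and the local time there is $s$. It decreases at unit speed, and the walker crosses to $j$ at rate $\eta_-$. The walker must return through the same edge. Meanwhile the difference increases with the local time at $j$, and the return occurs at rate $\eta_+$. Thus $\eta$ jumps at rate $\eta_-$ to an independent copy of a Rayleigh variable $\mathsf R$, with density $ve^{-v^2/2}$ on $(0,\infty)$. The initial value is $\ell_j-\ell_i$, unless the edge separates the starting point from $o$, in which case it is $((\ell_j-\ell_i)_+^2+\mathsf R^2)^{1/2}$. Each edge can be driven by its own Poisson clocks, so these processes are independent. The final profile is obtained outwards from the root by
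\begin{equation}\label{eq:RK}
 \ell'_j-\ell'_i=\eta(\ell'_i-\ell_i).
\end{equation}

\begin{lemma}\label{lem:edge}
Let $\eta(0)=a$, and let $p$ be the sub-probability density of $\eta(s)$ on the event that $\eta$ has jumped by time $s$. Let $\varphi$ be the standard normal density. There are universal $C$ and $c\in(0,1/2]$ such that
\[
 |p(v)-\varphi(v)|\le Ce^{-|v|}e^{-c(s-a_+)_+}.
\]
The probability of no jump by time $s$ is at least $\exp(-(s-a)_+^2/2)$.
\end{lemma}

\begin{proof}
The last claim follows by integrating the jump rate. The first jump time $S$ is stochastically smaller than $a_++\mathsf R$. The later gaps between jumps are independent sums of two Rayleigh variables, with mean $\sqrt{2\pi}$. Their law has a density and exponential moments. By Stone's decomposition \cite[Theorem VII.2.10]{Asmussen}, the renewal measure $\mathcal U$ therefore satisfies $\int_{[0,\infty)} e^{cw}\,|\mathcal U-(2\pi)^{-1/2}\mathrm{Leb}|(\diff w)<\infty$ for some $c\in(0,1/2]$.

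The density of being at $v$ a time $w$ after a jump, without having jumped again, is
\[
 k(v,w)=(v+w)_+\,e^{-(v+w)^2/2-v_-^2/2}\le Ce^{-|v|-w},
\]
and $\int_0^\infty k(v,w)\diff w=e^{-v^2/2}$. Given $S\le s$, the density of $\eta(s)$ is $\int_{[0,s-S]}k(v,s-S-w)\,\mathcal U(\diff w)$. It differs from $\varphi(v)$ by at most $Ce^{-|v|-c(s-S)_+}$. The same bound holds for the zero density that corresponds to $S>s$. Now average over $S$.
\end{proof}

In each step of \eqref{eq:RK}, couple $\eta$ with a standard normal variable $\xi_j$, so that the event that $\eta$ has jumped and equals $\xi_j$ carries the density $p\wedge\varphi$. The $\xi_j$ are then independent. We may generate them first, together with independent uniform variables, and obtain each increment \eqref{eq:RK} as a fixed function of $\eta(0)$, of $\ell'_i-\ell_i$ and of these \emph{innovations}. In macroscopic units, let $B$ vanish at the root and have outward increments $\xi_j/\sqrt n$. It is a two-sided Brownian motion sampled on the lattice.

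\begin{lemma}\label{lem:RK}
There is a sequence $\epsilon_n\to0$ with the following property. Take any interval of length at most $2$, any initial state $(h,x)$, any root $o$ and any local time at $o$. With probability at least $1-\epsilon_n$, the final profile $h'$ satisfies:
\begin{enumerate}[(a)]
\item For each edge $(i,j)$ directed away from $o$, we have $h'_j\le (h'_i\vee h_j)+\epsilon_n$. If $h'_i>(h_i\vee h_j)+\epsilon_n$, then $j$ is visited and $h'_j-h'_i=B_j-B_i$.
\item If $o=x$, then $|h'_z-h'_x-B_z|\le\epsilon_n$ at every visited site $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the original units. By Lemma~\ref{lem:edge} and a union bound, the following hold outside an event of probability $Cne^{-c\log^2n}$. The Rayleigh variables in the initial values are at most $\log^2n$. So are the increments \eqref{eq:RK} on edges with a jump. The coupling succeeds whenever $\ell'_i-\ell_i\ge\eta(0)_++\log^2n$. This proves (a).

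For (b), label the sites on one side of the root by $0,1,\dots,m$, and put
\[
 s_k=\ell'_k-\ell_k,\qquad d_k=\ell'_k-\ell_{k+1},\qquad D_k=(\ell'_{k+1}-\ell'_k-\xi_{k+1})1_{\{s_{k+1}>0\}}.
\]
By Markov's inequality, it suffices to show that $\Sigma=\sum_{k<m}\EE|D_k|$ is $o(\sqrt n)$. We have $s_{k+1}>0$ exactly when the edge process of $(k,k+1)$ jumps. In Lemma~\ref{lem:edge}, $s-a=d_k$ and $s-a_+=s_k\wedge d_k$, and $s_{k+1}=d_k+\eta(s_k)$. Let $\mathcal F_k$ be generated by the first $k$ steps. On $\{s_k>0\}$,
\[
 \EE\bigl[|D_k|\bigm|\mathcal F_k\bigr]\le C\bigl(e^{-cs_k}+e^{-c(d_k)_+}\bigr),\qquad
 \EE\bigl[e^{-cs_{k+1}}1_{\{s_{k+1}>0\}}\bigm|\mathcal F_k\bigr]\le Ce^{-c(d_k)_+}.
\]
Hence $\Sigma\le C+C\sum_k\EE[e^{-c(d_k)_+};s_k>0]$.

Set $d=(\log n)^{1/4}$. A visited site with $d_k\le d$ is the last visited one with conditional probability at least $e^{-d^2/2}$. The expected number of such sites is therefore at most $e^{d^2/2}$. To treat the others, let $g(v)=e^{-c(|v|\vee d)}$ and $H_k=\ell'_0+\sum_{j<k}(\xi_{j+1}+D_j)$. Since $H_k=\ell'_k$ at visited sites, they contribute at most $\sum_k\EE g(H_k-\ell_{k+1})$. With $\xi$ standard normal, define
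\[
 V_k(v)=\sum_{j=k}^{m-1}\EE\,g\bigl(v+\sqrt{j-k}\,\xi-\ell_{j+1}\bigr).
\]
The supremum, integral and Lipschitz constant of $g$ are $O(b)$, where $b=(1+d)e^{-cd}$. The normal density with variance $j$ is $O(j^{-1/2})$, and its derivative is $O(j^{-1})$. So $V_k\le Cb\sqrt n$, and $V_k$ is $Cb\log n$-Lipschitz. Moreover,
\[
 \EE\bigl[V_{k+1}(H_{k+1}-D_k)\bigm|\mathcal F_k\bigr]=V_k(H_k)-g(H_k-\ell_{k+1}).
\]
Summing over $k$, we arrive at
\[
 \Sigma\le Ce^{d^2/2}+Cb\sqrt n+Cb(\log n)\,\Sigma.
\]
As $\Sigma<\infty$, $b\log n\to0$ and $e^{d^2/2}=o(\sqrt n)$, this proves (b).
\end{proof}

We return to the circle. Let $\sigma$ be the first time at which all sites have been visited. Let $\tau_s$ be the time at which the local time at the starting point $x$ first exceeds $s$. Up to time $\sigma$, the walk coincides with the \emph{unrolled} walk on $[x-1,x+1]$, started from the periodic extension of $h$. Lemma~\ref{lem:RK}(b) has two immediate consequences.
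\begin{enumerate}
\item[(R1)] For $K>0$, with probability at least $1-Ce^{-cK^2}-o(1)$, all sites visited up to time $\tau_K\wedge\sigma$ have height at most $h_x+2K$ at that time.
\item[(R2)] If $0<\rho<1$ and $h_{x-\rho}\ge h_x$, then with probability at least $c-o(1)$ the unrolled walk avoids $x-\rho$ until $\tau_{\sqrt\rho}$.
\end{enumerate}
For (R2), use the event $B_{x-\rho}<-2\sqrt\rho$. A third consequence is that the walk can erase a local difference between two profiles.

\begin{lemma}\label{lem:coupling}
Let $x\in I\subset I'$, where $I$ and $I'$ are proper arcs, $I'$ has length at most $r\le1$, and both components of $I'\setminus I$ have length at least $r/10$. Suppose that $h$ and $\tilde h$ agree outside $I$, and that each has oscillation at most $K\sqrt r$ on $I'$. Then the walks from $(h,x)$ and $(\tilde h,x)$ can be coupled so that, with probability at least $c_K-o(1)$, they visit a common state before time $C_Kr^{3/2}$.
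\end{lemma}

\begin{proof}
Let $m=\max_{I'}(h\vee\tilde h)$. Run both unrolled walks until the height at $x$ is $m+2\sqrt r$, using the same innovations. With probability at least $c_K>0$, we have $B\ge-\sqrt r$ on $I$, $B\le\sqrt r$ on $I'$, and $B\le-(K+3)\sqrt r$ at both ends of $I'$. Assume this and the conclusions of Lemma~\ref{lem:RK}.

By (b), neither walk visits an end of $I'$, and all local times are at most $(2K+4)\sqrt r$. This bounds the duration. By (a), both final profiles equal $m+2\sqrt r+B$ on $I$ and at its two neighbours. On the rest of $I'$, the two recursions \eqref{eq:RK} have the same input and hence the same output.
\end{proof}

\subsection{Time reversal and almost invariant functions}

\begin{lemma}\label{lem:reversal}
Let $\tau$ be a deterministic time or one of the times $\tau_s$. Under $\PP$, and up to an additive constant in the heights, the path $(-h(\tau-t),X_{\tau-t})_{t\le\tau}$, made right-continuous, has the same law as $(Z_t)_{t\le\tau}$.
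\end{lemma}

\begin{proof}
In the original units, describe a path by its initial profile, its sequence of sites and its holding times. The holding times satisfy one linear constraint, and reversal preserves Lebesgue measure on these data. The density of a path is proportional to $e^{-U(\ell)}$, times the rates of its jumps, times the exponential of minus the integrated total rate. Reversal preserves the rate $(\ell_i-\ell_j)_+$ of each jump. At site $i$, it lowers the total rate by $\sum_{j=i\pm1}(\ell_i-\ell_j)=\partial_{\ell_i}U$. Along the path, this integrates to $U(\ell')-U(\ell)$, which cancels the change in the first factor.
\end{proof}

In particular, $G^*$ is obtained from $G$ by conjugation with $h\mapsto-h$.

The functions $F=\int_0^\infty e^{-t}\,\EE_\cdot f(Z_t)\diff t$, with $f$ bounded and Borel on $\mathcal S\times\Z_n$, form a core of $G$. They are defined everywhere and are continuous along the deterministic motion. For such $F$ with $\norm F=1$, and for $\omega\in\R$, put
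\[
 \tilde F(h,x)=e^{-\mathrm i\omega\bar h}F(h,x),\qquad
 \Omega_t=\sup_{s,s'\le t}|\tilde F(Z_s)-\tilde F(Z_{s'})|,\qquad
 \QQ=|F(Z_0)|^2\,\PP.
\]
The process $\tilde F(Z_t)-\tilde F(Z_0)-\int_0^te^{-\mathrm i\omega\bar h(s)}(G-\mathrm i\omega)F(Z_s)\diff s$ is a martingale. By stationarity its variance is linear in $t$, and letting $t\downarrow0$ shows that the slope is $-2\re\langle GF,F\rangle$. Doob's inequality gives
\begin{equation}\label{eq:Omega}
 \EE\,\Omega_t^2\le64\,t\,|\re\langle GF,F\rangle|+8\,t^2\norm{(G-\mathrm i\omega)F}^2.
\end{equation}
In the situation of Lemma~\ref{lem:coupling}, for large $n$ and $t\ge C_Kr^{3/2}$, the triangle inequality yields
\begin{equation}\label{eq:local}
 |\tilde F(h,x)-\tilde F(\tilde h,x)|^2\le C_K\bigl(\EE_{(h,x)}\Omega_t^2+\EE_{(\tilde h,x)}\Omega_t^2\bigr).
\end{equation}

The next lemma says that if $\Omega_t$ is small, then the walker is unlikely to be trapped under $\QQ$, even when $F$ lives on very atypical profiles. For $r\le1$, let $\mathsf A(s,r,t)$ be the event that $\tau_s\le t$, that $\tau_s<\sigma$, and that the unrolled walk stays to the left of $X_0+r$ until $\tau_s$. Let $\mathcal V_t$ be the set of sites visited up to time $t$, and $|\mathcal V_t|$ its $\diff x$-measure.

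\begin{lemma}\label{lem:trap}
For $s,t>0$, $r\in(0,1]$ and $\rho\in(0,1)$,
\begin{align}
 \QQ(\mathsf A(s,r,t))&\le Ce^{-cs^2/r}+2\,\EE\,\Omega_t^2+o(1),\label{eq:trap1}\\
 \QQ(|\mathcal V_t|\le\rho)&\le Ce^{-ct^2/\rho^3}+C\,\EE\,\Omega_t^2+o(1),\label{eq:trap2}\\
 \QQ(\tau_s>t)&\le2s/t+2\,\EE\,\Omega_t^2.\label{eq:trap3}
\end{align}
\end{lemma}

\begin{proof}
The event $\mathsf A=\mathsf A(s,r,\infty)$ is invariant under reversal at $\tau_s$. On $\mathsf A$, let $x$ be the starting point, $z$ the rightmost visited site and $z^+$ its unvisited right neighbour. Let $h,h'$ be the profiles at times $0,\tau_s$. Let $\mathsf E\subset\mathsf A$ be the event that one of the inequalities
\[
 |h'_z-h'_x|\le s/4,\qquad h'_z\le (h_z\vee h_{z^+})+s/8
\]
fails. By Lemma~\ref{lem:RK}, $\mathsf E$ has probability at most $q=Ce^{-cs^2/r}+o(1)$ from every initial state. Its image $\mathsf E^\vee$ under reversal is the event that one of
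\[
 |h_z-h_x|\le s/4,\qquad h_z\ge (h'_z\wedge h_{z^+})-s/8
\]
fails. The four inequalities are incompatible. Indeed, those on the left give $h'_z-h_z\ge s/2$, and those on the right then give $h'_z-s/8\le h_{z^+}\le h_z+s/8$. Thus $\mathsf A=\mathsf E\cup\mathsf E^\vee$, and
\[
 \QQ(\mathsf A(s,r,t))\le\QQ(\mathsf E)+2\,\EE\bigl[|F(Z_{\tau_s})|^2;\mathsf E^\vee\bigr]+2\,\EE\,\Omega_t^2\le3q+2\,\EE\,\Omega_t^2
\]
by Lemma~\ref{lem:reversal}. This is \eqref{eq:trap1}.

Call $t'\le t$ \emph{early} if the local time at $X_{t'}$ grows by more than $s$ during $[t',t]$. The remaining times have Lebesgue measure at most $s|\mathcal V_t|$. If $|\mathcal V_t|\le\rho$ and $s=t/(2\rho)$, then at least half of all times are early, and the path started at any early time lies in $\mathsf A(s,\rho,t)$. Average over $t'$, and use $|F(Z_0)|^2\le2|F(Z_{t'})|^2+2\Omega_t^2$, stationarity and \eqref{eq:trap1}. This gives \eqref{eq:trap2}. Similarly,
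\[
 \QQ(\tau_s>t)\le\frac1t\int_0^t\EE\bigl[|F(Z_{t'})|^2;\,t'\text{ is not early}\bigr]\diff t'\le\frac{2s}t+2\,\EE\,\Omega_t^2.\qedhere
\]
\end{proof}

The proof uses $F$ only through $\norm F$ and $\Omega_t$. By Lemma~\ref{lem:reversal}, the law of $\Omega_t$ is unchanged if $(F,\omega)$ is replaced by $(F^\vee,-\omega)$, where $F^\vee(h,x)=F(-h,x)$. So the same bounds hold for $F^\vee$.

\subsection{The order of the relaxation time}

We use Wei's form of the Gearhart--Prüss theorem \cite[Theorem 1.3]{Wei}, which is applied to relaxation times in \cite{ELrelax}. If $H$ generates a contraction semigroup on a Hilbert space, then
\begin{equation}\label{eq:Wei}
 \norm{e^{tH}}\le e^{\pi/2-t\Psi},\qquad\text{where }\Psi=\inf\bigl\{\norm{(H-\mathrm i\omega)F}:F\in\dom(H),\ \norm F=1,\ \omega\in\R\bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We first show that $\liminf_n\Psi>0$ for $G$ on $L_0^2(\hat\mu)$. Otherwise, along a subsequence, there are centred unit vectors $F=F_n$ in the core and numbers $\omega=\omega_n$ with $\norm{(G-\mathrm i\omega)F}\to0$. By \eqref{eq:Omega}, $\EE\,\Omega_t^2\to0$ for every $t$.

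\emph{Step 1: tightness.} By \eqref{eq:trap1} with $r=1$ and \eqref{eq:trap3} with $t$ arbitrarily large, $\limsup_n\QQ(\tau_K<\sigma)\le Ce^{-cK^2}$. Hence (R1) gives $\limsup_n\QQ(\max h(0)>h_{X_0}(0)+2K)\le Ce^{-cK^2}$. Applying this to $F^\vee$ controls the minimum. Therefore
\begin{equation}\label{eq:tight0}
 \lim_{M\to\infty}\limsup_n\norm{F1_{\{\osc h>M\}}}=0.
\end{equation}

\emph{Step 2: $F$ is almost independent of the profile.} Let $\tilde\mu$ be the measure on uncentred profiles obtained from $\mu$ by giving $\bar h$ Lebesgue measure. Equivalently, the height at a fixed site has Lebesgue measure and the increments form a Brownian bridge. Let $\mu_M$ be the restriction of $\tilde\mu$ to $\{0\le\bar h\le1,\ \osc h\le M\}$.

Fix $x$, and let $J_1,J_2$ be the arcs of length $1/4$ centred at $x\pm1/4$. Given $(h^1,h^2)$ distributed according to $\mu_M\otimes\mu_M$, let $h^3$ equal $h^i$ on $J_i$. Fill the two gaps with independent Brownian bridges, conditioned to stay within distance $1$ of the linear interpolation. Then $|h^3|\le M+2$, and the distribution of $h^3$ is at most $C_M\tilde\mu$. To see this, take Wiener measure with Lebesgue initial value as reference on each $J_i$. The marginal of $\tilde\mu$ on $J_i$ has a bounded density. Its marginal on $J_1\cup J_2$ has a density proportional to a product of two heat kernels at time $1/4$, which is bounded below for bounded heights.

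Apply \eqref{eq:local} to $(h^i,h^3)$, with $r=1$, $I$ the complement of $J_i$, and $I'$ its enlargement by $1/10$ on each side. We get
\[
 \iiint|\tilde F(h^1,x)-\tilde F(h^2,x)|^2\,\mu_M(\diff h^1)\,\mu_M(\diff h^2)\diff x\le C_M\,\EE\,\Omega_{C_M}^2\to0.
\]
By \eqref{eq:tight0} and the tightness of $\osc h$ under $\mu$, the restriction on the oscillation can be removed. This means that
\[
 \int_0^1\norm{e^{-\mathrm i\omega a}F-b}^2\diff a\to0,\qquad\text{where }b(x)=\int_0^1e^{-\mathrm i\omega a}\diff a\int F(h,x)\,\mu(\diff h).
\]
In particular $\norm b\to1$. This forces $\omega\to0$, and so $\norm{F-b}\to0$ and $\norm{GF}\to0$.

\emph{Step 3: contradiction.} Since $\int b\diff x=0$, the function $g=\int b(x)h_x\diff x$ is linear in the $y_k$, with $\norm g\le\norm b/\kappa_{1,n}$. By \eqref{eq:Gg}, $G^*g=-b$. Thus $\langle F,b\rangle=-\langle GF,g\rangle\to0$, whereas Step 2 gives $\langle F,b\rangle\to1$. By \eqref{eq:Wei}, there are therefore $T$ and $n_0$ with $\norm{e^{TG}}_0\le1/2$ for all $n\ge n_0$.

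\emph{Step 4: refreshment.} Let $f\in\dom(G)$ be a centred unit vector, $f_t=e^{tG_\theta}f$ and $\Delta=1-\norm{f_T}^2$. As $Q$ is a contraction,
\[
 \Delta\ge2\theta\int_0^T\re\langle(I-Q)f_t,f_t\rangle\diff t\ge\theta\int_0^T\norm{(I-Q)f_t}^2\diff t.
\]
Duhamel's formula now gives $\norm{f_T}\le\frac12+\sqrt{\theta T\Delta}$. So either $\norm{f_T}\le3/4$ or $\theta T\Delta\ge1/16$. In both cases $\Delta\ge c/(1+\theta)$, and iteration gives the upper bound.

\emph{Step 5: lower bound.} Let $Q=\Pi$ and $F=(-G_\theta)^{-1}y_1$. Since $G_\theta^*y_1=-\kappa_{1,n}e_1$, we have $1=\kappa_{1,n}\langle F,e_1\rangle\le2\pi\norm{F-\Pi F}$. Hence $\norm F\ge1/(2\pi)$, and also
\[
 \norm F\ge\langle F,-G_\theta F\rangle\ge\theta\norm{F-\Pi F}^2\ge\theta/(4\pi^2).
\]
On the other hand, $\norm F\le\int_0^\infty\norm{e^{tG_\theta}}_0\diff t\le n^{-3/2}\,t_\rel(\hat P^{(\gamma)})/(1-e^{-1})$.
\end{proof}

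\section{The overdamped limit}\label{sec:limit}

From now on $Q=\Pi$. Through the coordinates $y_k$, we regard each $L^2(\mu)$ as a subspace of $\mathcal H=L^2(\R^{\mathbb N},\mathcal N(0,1)^{\otimes\mathbb N})$. The following theorem is what allows us to obtain convergence in operator norm.

\begin{theorem}[Compactness]\label{thm:compact}
Let $F_n\in\dom(G)$ be unit vectors and $\omega_n\in\R$, with $n\to\infty$ along any subsequence. Suppose that
\[
 \norm{F_n-\Pi F_n}\to0,\qquad\sup_n\norm{(G-\mathrm i\omega_n)F_n}<\infty,\qquad\norm{\Pi(G-\mathrm i\omega_n)F_n}\to0.
\]
Then the sequence $u_n=\Pi F_n$ is relatively compact in $\mathcal H$.
\end{theorem}

\subsection{Proof of compactness}

By approximation, we may take $F_n$ in the core. We often drop the index $n$, and constants may depend on the supremum above. The assumptions imply $\re\langle GF,F\rangle\to0$, so by \eqref{eq:Omega},
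\begin{equation}\label{eq:ballistic}
 \EE\,\Omega_t^2\le Ct^2+o(1),\qquad\EE\bigl||F(Z_t)|^2-|F(Z_0)|^2\bigr|\le Ct+o(1).
\end{equation}
Let $\nu_n=|u_n|^2\mu$. Under $\QQ$, the law of $Z_0$ is $\nu_n\otimes\diff x$, up to $o(1)$ in total variation. We show in turn that under $\nu_n$ the profile is bounded, that it has Brownian regularity, and that $u_n$ hardly depends on its fine structure.

The exponents work for the following reason. A walker with uniform starting point lies in a given arc of length $r$ with probability $r$. It explores the arc in a time $t$ of order $r^{3/2}$, so the errors in \eqref{eq:ballistic} are much smaller than this probability.

\begin{lemma}\label{lem:tight}
We have $\lim_{M\to\infty}\limsup_n\nu_n(\osc h>M)=0$.
\end{lemma}

\begin{proof}
Let $r$ be small, $\rho=r^{0.9}$, $t=r^{1.2}$, $M\ge1$ and $K=\sqrt M$. Define
\[
 \psi(h,z)=\frac{h_z-\min h}{M+\osc h}=\frac a{M+a+b},\qquad\text{where }a=h_z-\min h,\quad b=\max h-h_z.
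\]
This is increasing in $a$, decreasing in $b$, and $M^{-1}$-Lipschitz in each.

We first show that $\psi(h(0),\cdot)$ is almost constant on $\mathcal V_t$. Let $\mathsf E$ be the event that
\[
 \max h(0)\le h_{X_0}(0)+2K\qquad\text{or}\qquad\max_{\mathcal V_t}h(t)\le h_{X_0}(0)+2K.
\]
Outside $\mathsf A(K,1,t)$, either $\sigma\le\tau_K$ or $t<\tau_K<\sigma$. So (R1) and \eqref{eq:trap1} give $\QQ(\mathsf E^c)\le Ct^2+Ce^{-cM}+o(1)$. The image $\mathsf E^\vee$ of $\mathsf E$ under reversal at time $t$ is the event that
\[
 \min h(t)\ge h_{X_t}(t)-2K\qquad\text{or}\qquad\min_{\mathcal V_t}h(0)\ge h_{X_t}(t)-2K.
\]
The preceding bound for $F^\vee$, together with \eqref{eq:ballistic}, gives $\QQ((\mathsf E^\vee)^c)\le Ct+Ce^{-cM}+o(1)$. Since $\min h$ and $\max h$ do not decrease in time, on $\mathsf E\cap\mathsf E^\vee$ we have
\[
 \psi(Z_t)-4K/M\ \le\ \psi(h(0),z)\ \le\ \psi(Z_0)+2K/M\qquad\text{for all }z\in\mathcal V_t.
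\]
By stationarity and \eqref{eq:ballistic}, $|\EE_\QQ[\psi(Z_0)-\psi(Z_t)]|\le Ct+o(1)$. As $0\le\psi\le1$, it follows that
\begin{equation}\label{eq:flat}
 \EE_\QQ\bigl[\osc_{\mathcal V_t}\psi(h(0),\cdot)\bigr]\le Ct+CM^{-1/2}+o(1).
\end{equation}

Next, suppose that the initial state $(h,x)$ satisfies $h_{x-\rho}\ge h_x$. By (R2), with probability at least $c-o(1)$ the walk avoids $x-\rho$ until it reaches $x+r$ or time $\tau_{\sqrt\rho}$ arrives. In that case one of three things happens: $[x,x+r]\subset\mathcal V_t$, or $\mathsf A(\sqrt\rho,r,t)$ occurs, or $|\mathcal V_t|\le2\rho$. We have $\rho/r=r^{-0.1}$ and $t^2/\rho^3=r^{-0.3}$. So by Lemma~\ref{lem:trap}, the last two events have $\QQ$-probability at most $Ct+o(1)$. Now \eqref{eq:flat} implies
\[
 \iint1_{\{h_{x-\rho}\ge h_x\}}\frac{\osc_{[x,x+r]}h}{M+\osc h}\diff x\,\nu_n(\diff h)\le Ct+CM^{-1/2}+o(1).
\]
The same argument for $F^\vee$ gives this bound with the opposite inequality in the indicator. Covering the circle by at most $2/r$ consecutive arcs and averaging over rotations shows that $\int\osc_{[x,x+r]}h\diff x\ge\frac r2\osc h$. Therefore
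\[
 \limsup_n\nu_n(\osc h>M)\le C\bigl(r^{0.2}+r^{-1}M^{-1/2}\bigr).
\]
Let $M\to\infty$ and then $r\to0$.
\end{proof}

Let $\delta$ be the reciprocal of a large integer. Consider the grids $\Gamma_1=\delta\Z$ and $\Gamma_2=\Gamma_1+\delta/2$ on the circle. Put $J=\lfloor\frac1{10}\log_2(1/\delta)\rfloor$ and $r_j=2^j\delta^{0.9}$, so that $r_J\le\delta^{0.8}$. Define
\[
 [h]_\delta=\max_{z\in\Gamma_1\cup\Gamma_2}\Bigl(\delta^{-0.45}\osc_{[z-\delta,z+\delta]}h+\frac1J\sum_{j=1}^Jr_j^{-1/2}\osc_{[z-r_j,z+r_j]}h\Bigr).
\]
A bound on $[h]_\delta$ provides, around every grid point, at least one scale on which Lemma~\ref{lem:coupling} applies.

\begin{lemma}\label{lem:regular}
For each $\varepsilon>0$ there is $K\ge1$ such that $\limsup_n\nu_n([h]_\delta>K)\le\varepsilon$ for all sufficiently small $\delta$.
\end{lemma}

\begin{proof}
We add refreshment at a large fixed rate. This almost preserves $\nu_n$, and it lets the process bury the initial profile under a bounded number of Brownian pieces.

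\emph{Step 1: one piece.} For fixed $z$, the bracket in $[\,\cdot\,]_\delta$ has bounded expectation under Wiener measure. Its Lipschitz constant in the Cameron--Martin norm is $O(J^{-1/2})$, because $\sum_jr_j^{-1/2}1_{[z-r_j,z+r_j]}$ has $L^2$-norm $O(J^{1/2})$. By Gaussian concentration \cite[Theorem 5.6]{BLM}, it exceeds a universal constant $C_0$ with probability at most $\delta^2$.

On the event in Lemma~\ref{lem:RK}(a), every interval $W$ and every level $M$ satisfy
\begin{equation}\label{eq:osc}
 \osc_W(h'\vee M)\le\osc_W(h\vee M)+\osc_WB+2\epsilon_n.
\end{equation}
Indeed, let $m=\max_W(h\vee M)$. If $\max_Wh'\le m+2\epsilon_n+\osc_WB$, then \eqref{eq:osc} follows from $h'\ge h$. Otherwise, note that $h'$ and $B$ have the same increment on each edge of $W$ with an endpoint at which $h'>m+2\epsilon_n$. Starting from the maximum of $h'$, we find that $h'-B$ is constant on $W$, and \eqref{eq:osc} holds again.

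Call a piece of trajectory without refreshment, from $h$ to $h'$, \emph{irregular} if it stays within distance $1/4$ of its starting point and
\[
 [h'\vee M]_\delta>[h\vee M]_\delta+C_0+1.
\]
By \eqref{eq:osc} and a union bound over $z$, the unrolled walk stopped at a given local time at a given root is irregular with probability at most $C\delta+o(1)$.

\emph{Step 2: approximate stationarity.} For fixed $\theta>0$, the function $w=(G_\theta-\mathrm i\omega)F$ satisfies $\norm w\le C+o(1)$ and $\norm{\Pi w}\to0$, with $C$ independent of $\theta$. The energy inequality gives $\int_0^\infty\norm{(I-\Pi)e^{sG_\theta^*}F}^2\diff s\le1/(2\theta)$. Hence, in the spirit of \cite{KV},
\[
 \bigl|e^{-\mathrm i\omega t}\langle e^{tG_\theta}F,F\rangle-1\bigr|\le\int_0^t|\langle w,e^{sG_\theta^*}F\rangle|\diff s\le C\sqrt{t/\theta}+t\,o(1).
\]
Let $\zeta$ be an independent exponential time with mean $T$. For the stationary process with generator $G_\theta$, it follows that $\EE(|F(Z_\zeta)|-|F(Z_0)|)^2\le C\sqrt{T/\theta}+o(1)$. Now start this process from $|F|^2\hat\mu$, with $\bar h(0)=0$. By the Cauchy--Schwarz inequality, the law of $Z_\zeta$ after centring is within $C(T/\theta)^{1/4}+o(1)$ of $|F|^2\hat\mu$ in total variation.

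Choose $M$ by Lemma~\ref{lem:tight}, then $T$ large, and then $\theta$ large. We can arrange that, for large $n$, this distance is at most $\varepsilon/4$ and the event
\[
 \mathsf E=\{\osc h(0)\le M,\ \osc h(\zeta)\le M,\ 2M<\zeta\le T^2\}
\]
has probability at least $1-\varepsilon/4$. On $\mathsf E$, we have $h(0)\le M<h(\zeta)$ at every site. Moreover, all heights up to time $\zeta$ lie in an interval of length $H=T^2+2M$.

\emph{Step 3: counting pieces.} Cut $[0,\zeta]$ into pieces. A piece ends at a refreshment, at $\zeta$, or when the walker is at distance $1/4$ from where the piece began. Each piece is thus a walk without refreshment, stopped on exit or by an independent clock of rate $\theta'=\theta+1/T$.

Suppose that a piece starts from a profile with oscillation at most $H$. By Lemma~\ref{lem:RK}(b), with probability at least $c_H>0$ the underlying walk collects local time $H+1$ at its starting point before exiting. On $\mathsf E$, such a piece must be ended by the clock. The number of clock rings up to time $\zeta$ is geometric, with a law that does not depend on $n$. So there is $N$, independent of $\delta$, such that for large $n$ the probability that $\mathsf E$ occurs with more than $N$ pieces is at most $\varepsilon/4$.

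Finally, condition on the state at the beginning of a piece, with position $x$. Exit corresponds to one of the roots $x\pm1/4$ with local time $0$. The clock has density at most $\theta'$. Lebesgue measure in time corresponds to $\diff o\diff s$, where $o$ is the current position and $s$ the local time collected there. By Step 1, the probability that the piece is irregular and all its local times are at most $H$ is bounded by $(2+\theta'H)(C\delta+o(1))$. For small $\delta$ and large $n$, this is at most $\varepsilon/(4N)$.

On $\mathsf E$, we have $[h(0)\vee M]_\delta=0$ and $h(\zeta)\vee M=h(\zeta)$. If there are at most $N$ pieces and none is irregular, then $[h(\zeta)]_\delta\le(C_0+1)N$. Take $K=(C_0+1)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Let $E_i$ be the conditional expectation under $\mu$ given the height differences within $\Gamma_i$. Put $z_1=0$, $z_2=\delta/2$ and $w_i=e^{-\mathrm i\omega(\bar h-h_{z_i})}u_n$. We claim that
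\begin{equation}\label{eq:coarse}
 \lim_{\delta\to0}\limsup_n\norm{w_i-E_iw_i}=0,\qquad i=1,2.
\end{equation}
Take $\varepsilon$ and $K$ as in Lemma~\ref{lem:regular}. The grid $\Gamma_i$ divides the circle into cells of length $\delta$. Call values on $\Gamma_i$ \emph{admissible} if they extend to a profile $h^*$ with $[h^*]_\delta\le K$. Let $\mathcal G$ consist of the profiles with admissible grid values and with oscillation at most $3K\delta^{0.45}$ on each cell. Then $\mathcal G\supset\{[h]_\delta\le K\}$.

Given admissible grid values, the cells carry independent Brownian bridges, and $\mathcal G$ is a product event. Its conditional probability is at least $1-q_\delta$, where $q_\delta=C\delta^{-1}\exp(-c\delta^{-0.1})$. All profiles in $\mathcal G$ with these grid values lie within $4K\delta^{0.45}$ of $h^*$. So for each cell $I$, with endpoint $z$, there is $j\le J$ such that all of them have oscillation at most $9K\sqrt{r_j}$ on $I'=[z-r_j,z+r_j]$.

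Consequently, \eqref{eq:local} holds with $t=C_K\delta^{1.2}$ whenever $h,\tilde h\in\mathcal G$ differ only inside a cell $I$, and $x\in I$. Average this inequality over $x\in I$, replace $F$ by $u_n$, and sum over the cells. Let $b$ be the conditional mean of $w_i$ given the grid values and $\mathcal G$, with $b=0$ for inadmissible values. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and \eqref{eq:ballistic} give
\[
 \int_{\mathcal G}|w_i-b|^2\diff\mu\le C_K\,\delta^{-1}\bigl(\EE\,\Omega_t^2+\norm{F-u_n}^2\bigr)\le C_K\,\delta^{1.4}+o(1).
\]
The integrals of $|w_i|^2$ and $|b|^2$ over $\mathcal G^c$ are at most $\varepsilon+o(1)$ and $q_\delta/(1-q_\delta)$, respectively. Since $b$ is a function of the height differences within $\Gamma_i$, this proves \eqref{eq:coarse}.

Next we show that $(\omega_n)$ is bounded. We have $w_2=e^{\mathrm i\omega Y}w_1$ with $Y=h_{z_2}-h_{z_1}$. Fix $\delta$ small. Given the differences within $\Gamma_1$ and those within $\Gamma_2$, the variable $Y$ is normal, with variance at least some $v_\delta>0$ for large $n$. By \eqref{eq:coarse}, for large $n$,
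\[
 \tfrac12\le|\langle e^{\mathrm i\omega Y}E_1w_1,E_2w_2\rangle|\le e^{-v_\delta\omega^2/2}.
\]
So $\omega_n$ is bounded, and hence so is $\norm{GF_n}$. Then \eqref{eq:ballistic} also holds when $\Omega_t$ is defined with $\omega=0$. The proof of \eqref{eq:coarse} therefore applies to $u_n$ in place of $w_i$, and
\[
 \lim_{\delta\to0}\limsup_n\norm{u_n-E_1E_2u_n}=0.
\]

It remains to check that for fixed $\delta$, the operators $E_1E_2$ converge in norm on $\mathcal H$ to a compact operator. We have $h_z-h_{z'}=\sum_{k<n}\kappa_{k,n}^{-1}(e_k(z)-e_k(z'))y_k$ and $\kappa_{k,n}\ge2\kappa_k/\pi$. So these variables converge in $\mathcal H$ to increments of a Brownian bridge. Let $p_i$ be the projection in the first Wiener chaos onto the span of the differences within $\Gamma_i$. The $p_i$ converge in norm to projections of finite rank, whose ranges intersect trivially because the grids are disjoint. Thus $\norm{p_1p_2}\le q<1$ for large $n$. On the $k$-th chaos, $E_1E_2$ acts as $(p_1p_2)^{\otimes k}$, see \cite[Chapter 4]{Janson}. This operator has norm at most $q^k$ and converges to an operator of finite rank, which completes the proof.
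\end{proof}

\subsection{Identification of the limit}

Let $A=\sum_k\kappa_k^2(y_k\partial_k-\partial_k^2)$ on $\mathcal H$. It is diagonal in the Hermite basis, has compact resolvent, and has spectral gap $4\pi^2$. The space $\mathcal C$ of smooth functions of finitely many $y_k$, bounded together with all derivatives, is a core. Define $A_n$ on $L^2(\mu)$ in the same way, with $\kappa_{k,n}$ in place of $\kappa_k$. Then $A_n=-2n^3\mathfrak L$, and \eqref{eq:Gg} gives $\langle Gv,Gg\rangle\to\langle v,Ag\rangle$ for $v,g\in\mathcal C$. We need this convergence without smoothness of $v$. It follows from a cancellation in the displacement of the walker.

\begin{lemma}\label{lem:displacement}
Let $g\in\mathcal C$ and $\chi=Gg$. For all sufficiently small $t>0$,
\[
 \limsup_n\norm{e^{tG^*}\chi-\chi}\le C_g\,t^{2/3},\qquad\limsup_n\norm{\Pi e^{tG^*}\chi}\le C_g\,t.
\]
\end{lemma}

\begin{proof}
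Each $y_k$ moves at bounded speed. By \eqref{eq:Gg} and Lemma~\ref{lem:reversal}, it is therefore enough to prove the bounds with $e_k$ in place of $\chi$ and $G$ in place of $G^*$. Put $\rho=(4t)^{2/3}$.

First let the walk run on $[x-1,x+1]$, with a Brownian motion as initial profile. Let $\mathcal R=\max_{s\le t}|X_s-x|$. Watched only on a block $[a,a+\rho]$ with $a\ge x$, it is the walk on that block started at $a$. The times spent in consecutive blocks before crossing them are thus independent. With probability bounded below, the initial oscillation on the block is at most $\sqrt\rho$, while $B\ge-\sqrt\rho$ on its first half and $B_{a+\rho}\le-5\sqrt\rho$. Apply Lemma~\ref{lem:RK} with root $a$ and local time $3\sqrt\rho$. On this event, the walk collects local time at least $\sqrt\rho$ throughout the first half before reaching $a+\rho$, which takes longer than $t$. Hence there is a universal $q<1$ such that, for large $n$,
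\[
 \mathrm{Prob}(\mathcal R\ge m\rho)\le2q^m\qquad\text{for all integers }m\le1/(8\rho).
\]

For these $m\ge1$, let
\[
 \phi_{x,m}(h)=\EE_{(h,x)}\bigl[e_k(X_t)-e_k(x);\ (m-1)\rho\le\mathcal R<m\rho\bigr].
\]
This depends only on the increments of $h$ within distance $m\rho$ of $x$. Under Wiener measure, its second moment is at most $C(m\rho)^2q^m$. Its mean obeys the same bound in modulus, because the linear term in the Taylor expansion of $e_k$ vanishes by reflection symmetry. The variables $\phi_{x,m}$ and $\phi_{x',m}$ are independent if $|x-x'|>2m\rho$. So for an interval $W$ of length $1/4$, the second moment of $\int_W\phi_{x,m}\diff x$ is at most $C(m\rho)^3q^m$.

Each of these quantities involves only the increments on an arc of length $1/2$. There, $\mu$ has a bounded density with respect to Wiener measure, so the second moment and tail bounds carry over to the circle. The paths not covered by the above values of $m$ contribute at most $Ce^{-c/\rho}$ in $L^2$. Summing norms over $m$ gives $\norm{e^{tG}e_k-e_k}\le C\rho$. Summing over $m$ and over four arcs $W$, and using $\Pi e_k=0$, gives $\norm{\Pi e^{tG}e_k}\le C\rho^{3/2}$.
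\end{proof}

We write $F_n\to u$ if $\norm{F_n-\Pi F_n}\to0$ and $\Pi F_n\to u$ in $\mathcal H$.

\begin{lemma}\label{lem:identify}
If $F_n\to u$ and $\sup_n\norm{GF_n}<\infty$, then $\langle GF_n,Gg\rangle\to\langle u,Ag\rangle$ for all $g\in\mathcal C$.
\end{lemma}

\begin{proof}
For $v\in\mathcal C$ and $\chi=Gg$,
\[
 \frac1t\int_0^t\langle G(F_n-v),e^{sG^*}\chi\rangle\diff s=\frac1t\langle F_n-v,e^{tG^*}\chi-\chi\rangle.
\]
Let $n\to\infty$ and use Lemma~\ref{lem:displacement}. Since $\Pi\chi=0$, the modulus of the right side is asymptotically at most $C_g\norm{u-v}$. The left side differs from $\langle G(F_n-v),\chi\rangle$ by at most $C_{g,v}t^{2/3}+o(1)$. Letting $t\to0$, we obtain
\[
 \limsup_n|\langle GF_n,Gg\rangle-\langle v,Ag\rangle|\le C_g\norm{u-v}.
\]
Now let $v\to u$.
\end{proof}

\subsection{Convergence of the semigroups}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\theta=\gamma n^{3/2}\to\infty$. Both operators in \eqref{eq:main} fix the constants and preserve $L_0^2(\hat\mu)$, so we work on the latter space. Put $S_n(s)=e^{s\theta G_\theta}=\hat P^{(\gamma)}_{s\gamma n^3}$ and $S(s)=e^{-sA}\Pi$. The second operator acts on $L_0^2(\hat\mu)$ because $A$ preserves the functions of $y_1,\dots,y_{n-1}$. By Theorem~\ref{thm:order}, $\norm{S_n(s)}_0\le Ce^{-cs}$ for large $n$. Hence the operators
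\[
 R_n(\beta)=(\mathrm i\beta-\theta G_\theta)^{-1},\qquad R(\beta)=(\mathrm i\beta+A)^{-1}\Pi,\qquad\beta\in\R,
\]
are uniformly bounded.

\emph{Step 1: $\sup_\beta\norm{R_n(\beta)-R(\beta)}_0\to0$.} Take any $\beta_n\in\R$ and centred unit vectors $f_n$, and let $F_n=R_n(\beta_n)f_n$. It suffices to show that every subsequence has a further subsequence along which $\norm{F_n-R(\beta_n)f_n}\to0$. With $\omega_n=\beta_n/\theta$, the resolvent equation reads
\begin{equation}\label{eq:resolvent}
 (G-\mathrm i\omega_n)F_n=\theta(F_n-\Pi F_n)-f_n/\theta.
\end{equation}
Pairing with $F_n$ and taking real parts gives $\theta^2\norm{F_n-\Pi F_n}^2\le\norm{F_n}\le C$. Along a subsequence, either $\norm{F_n}\to0$, or Theorem~\ref{thm:compact} applies to $F_n/\norm{F_n}$. In both cases we may assume that $F_n\to u$, and that $\Pi f_n$ converges weakly to some $f\in\mathcal H$. Pairing \eqref{eq:resolvent} with $g\in\mathcal C$, and using \eqref{eq:Gg} and $\Pi Gg=0$, we find
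\begin{equation}\label{eq:weak}
 \mathrm i\beta_n\langle F_n,g\rangle+\langle\theta(F_n-\Pi F_n),Gg\rangle=\langle f_n,g\rangle.
\end{equation}
The second term is bounded. If $|\beta_n|\to\infty$, it follows that $u=0$. As $\norm{R(\beta_n)}_0\to0$, we are done in this case.

Otherwise we may assume $\beta_n\to\beta$. Then $\omega_n\to0$, and \eqref{eq:resolvent} shows that $\theta(F_n-\Pi F_n)-GF_n\to0$ in norm. By Lemma~\ref{lem:identify}, the limit of \eqref{eq:weak} is $\mathrm i\beta\langle u,g\rangle+\langle u,Ag\rangle=\langle f,g\rangle$. Since $u$ and $f$ are centred, $u=(\mathrm i\beta+A)^{-1}f$. The resolvent of $A$ is compact, so $R(\beta_n)f_n\to u$ as well.

\emph{Step 2: from resolvents to semigroups.} With $D=R_n-R$, we have
\[
 R_n^3-R^3=R_nDR_n+R_nRD+DR^2.
\]
For unit vectors $f$ and $g$, Plancherel's theorem bounds $\int\norm{R_nf}^2\diff\beta$ and $\int\norm{R_n^*g}^2\diff\beta$ uniformly in $n$. Also $\norm{R(\beta)}_0\le C/(1+|\beta|)$. Fourier inversion and the Cauchy--Schwarz inequality give
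\[
 s^2\,|\langle(S_n(s)-S(s))f,g\rangle|=\frac1\pi\Bigl|\int_\R e^{\mathrm i\beta s}\langle(R_n^3-R^3)f,g\rangle\diff\beta\Bigr|\le C\sup_\beta\norm{D(\beta)}_0\to0.
\]
Finally, $P_{2sn^3}=e^{-sA_n}$. Both $A_n$ and $A$ are diagonal in the Hermite basis, with $\kappa_{k,n}\to\kappa_k$ and $\kappa_{k,n}\ge2\kappa_k/\pi$. Hence $e^{-sA_n}-e^{-sA}$ tends to zero in norm on $L^2(\mu)$. This proves \eqref{eq:main}.

\emph{Step 3: consequences.} As the gap of $A$ is $4\pi^2$, we get $\norm{\hat P^{(\gamma)}_{st_n}}_0\to e^{-s}$. Monotonicity in $s$ gives $t_\rel(\hat P^{(\gamma)})/t_n\to1$. For $T=\varepsilon t_n$, $\nu=(1-\varepsilon)/t_n$ and large $n$, we have $\norm{\hat P^{(\gamma)}_T}_0\le e^{-\nu T}$, and iteration gives the exponential estimate.

For its optimality, embed all the spaces $L_0^2(\hat\mu)$ in $\mathcal H\otimes L^2(\R/\Z)$, using step functions in $x$, and extend operators by zero. Then $\hat P^{(\gamma)}_{t_n}$ converges in norm to a compact self-adjoint operator with the isolated eigenvalue $e^{-1}$. By continuity of the Riesz projection, its spectral radius is at least $e^{-1}-o(1)$. This excludes $\nu=(1+\varepsilon)/t_n$.

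\emph{Step 4: necessity.} Suppose that $\theta\le\theta_0$ along a subsequence. The coordinate $y_1$ moves at speed at most $2\sqrt2\,\pi$, also in the presence of refreshment. So for the stationary process,
\[
 1-\langle S_n(s)y_1,y_1\rangle=\tfrac12\,\EE\bigl(y_1(s\theta)-y_1(0)\bigr)^2\le4\pi^2\theta_0^2s^2.
\]
On the other hand, $1-\langle P_{2sn^3}y_1,y_1\rangle\to1-e^{-4\pi^2s}$. For small $s$, this is incompatible with \eqref{eq:main}.
\end{proof}

\end{document}
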